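\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cS{\mathcal S}\def\cP{\mathcal P}
\def\R{\mathbb R}\def\E{\mathbb E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{An Exponential Timescale Separation Is Necessary and Sufficient for Softmax Descent--Ascent in Regularized Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PANDA (Zheng, King and Lu, 2026) solves bilevel problems whose lower level is an entropy-regularized zero-sum Markov game. It descends the Nikaido--Isoda function with softmax policy gradients while two faster policies track the best responses. Its analysis takes the ratio of the two step sizes to be at least of order $\delta^{-10}$, where $\delta$ is an assumed lower bound on the action probabilities. We determine how far this ratio can be lowered. For temperature $\tau$ and discount factor $\gamma$, the critical ratio is $\exp\big(1/((1-\gamma)\tau)\big)$, up to polynomial factors. For every smaller ratio, including equal step sizes, we construct a three-state game on which the inner loop oscillates forever. This happens from uniform policies, with exact gradients and arbitrarily small steps. PANDA then fails to approach stationarity for any inner-loop length and any large penalty. A single state already defeats ratios up to $e^{1/\tau}/\mathrm{poly}(1/\tau)$, although the game is then strongly convex--concave in the policies. Above the critical ratio, the inner loop converges on every game, and the bound on the action probabilities is proved rather than assumed. In terms of $\delta$, the optimal exponent is $1$.
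\end{abstract}

\begin{table}[h]
\centering\small
\caption{Conditions on the ratio $R$ of the fast step size to the slow one. Here $\kappa$ is a condition number, $\delta$ is a lower bound on the action probabilities of the policies relevant to each result, and $\Lambda=1/((1-\gamma)\tau)$. Polynomial factors in the size of the game, $\Lambda$ and $1/\min_s\rho(s)$ are omitted.}
\medskip
\begin{tabular}{llll}
\toprule
Reference & Setting & Sufficient & Necessary\\
\midrule
\citet{yang2020} & general two-sided P{\L} & $\kappa^2$ & --\\
\citet{ha2026} & general nonconvex--P{\L} & -- & $\kappa^2$\\
\midrule
\citet{zeng2022} & Markov game, small initial gap & $\delta^{-2}$ & --\\
\citet{zheng2026} & Markov game, $\delta$ assumed & $\kappa^5\gtrsim\delta^{-10}$ & --\\
\midrule
This work & Markov game, $\delta$ assumed & $\delta^{-1}$ & $\delta^{-1}$\\
This work & Markov game, uniform start & $e^{\Lambda}$ & $e^{\Lambda}$\\
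\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

In incentive design, an upper-level (UL) designer chooses rewards and two competing lower-level (LL) agents respond with an equilibrium. \citet{zheng2026} model the LL as an entropy-regularized zero-sum Markov game and propose a first-order method, PANDA. The method penalizes the Nikaido--Isoda (NI) function of the game, whose gradient involves a best response to each player. PANDA does not compute these responses. It keeps one extra policy per player and advances it by one gradient step per iteration.

The extra policies have to keep up. To ensure this, the analysis gives the main policies a step size of order $\kappa^{-5}$, where the condition number $\kappa$ grows at least like the inverse square of the smallest action probability. That probability can be exponentially small in the inverse temperature. Yet the tabular experiment in the same paper uses one step size for all four policies.

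There are reasons to expect that a mild separation is enough. The regularized value and the best-response map have polynomial smoothness constants. With one state, the game is strongly convex--concave in the policies, and multiplicative updates converge on a single timescale. This raises a question.

\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\emph{How much faster than the main policies must the best-response policies learn for softmax descent--ascent to converge?}}}
\end{center}

\subsection{Related Works}

\noindent\textbf{Regularized Zero-Sum Games.}
Entropy regularization stabilizes multiplicative-weights and mirror-descent dynamics in matrix games \citep{cen2021,leonardos2021,sokota2023}. For ordinary softmax gradients, the closest positive result is Theorem~1 of \citet{zeng2022}. It gives linear convergence of alternating descent--ascent with a ratio of order $\delta^{-2}$, where $\delta$ bounds the equilibrium probabilities from below, provided that the initial gap is $O(\tau\delta^2)$. \citet{zheng2026} allow any initial gap and assume a lower bound on the probabilities instead. We know of no earlier lower bound on the ratio in this setting.

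\medskip\noindent\textbf{Timescale Separation in Min--Max Optimization.}
Under a two-sided Polyak--{\L}ojasiewicz (P{\L}) condition, a ratio of order $\kappa^2$ suffices \citep{yang2020}, whereas the single-timescale flow may fail to converge \citep{mourrat2026}. \citet{li2022} show that order $\kappa$ is needed for nonconvex--strongly concave problems. \citet{ha2026} uses a limit cycle to show that order $\kappa^2$ is needed for nonconvex--P{\L} problems. These lower bounds are free to design the objective, so they do not apply to the value of a regularized game under softmax policies. \citet{flokas2019} find cycles in reparameterized bilinear games, where there is no regularizer to overcome.

\medskip\noindent\textbf{Softmax Policy Gradient.}
Softmax gradients are slow to revive an unlikely action \citep{mei2020escape,hennes2020}. This can make convergence exponentially slow in unregularized single-policy problems \citep{li2021}, and our example turns the same inertia into a permanent oscillation. For regularized single-policy problems, \citet{mei2020} show that the probabilities stay bounded away from zero, without an explicit bound beyond bandits. Our convergence proof builds on their contraction argument for bandits, on state-wise monotone improvement \citep{agarwal2021,liu2024}, and on a two-term potential like those of \citet{yang2020} and \citet{zheng2026}.

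\subsection{Main Contributions of This Work}

Let $\Lambda=1/((1-\gamma)\tau)$.
\begin{itemize}
\item For every ratio between $1$ and $e^{\Lambda}/\mathrm{poly}(\Lambda)$, we give an explicit game on which the inner loop of PANDA never converges (Theorem~\ref{thm:lower}). The number of actions is polylogarithmic in the ratio. The result applies equally to the descent--ascent method of \citet{zeng2022}.
\item We extend the game to a bilevel problem on which the stationarity error of PANDA does not vanish as the loop lengths and the penalty grow (Corollary~\ref{cor:panda}).
\item We show that the ratio $e^{\Lambda}\cdot\mathrm{poly}$ suffices on every game, with no assumption on the iterates or on the initial gap (Theorem~\ref{thm:upper}). If a lower bound $\delta$ on the probabilities is given, then $\mathrm{poly}/\delta$ suffices (Theorem~\ref{thm:floor}), and this exponent cannot be reduced.
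\end{itemize}

\section{Descent--Ascent over Regularized Zero-Sum Markov Games}

\subsection{The Regularized Game at LL}

The game has finite state and action sets $\cS,\cA,\cB$, a kernel $\cP$, a reward $r_x$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. The min-player and the max-player use tabular softmax policies $\pi_\phi$ and $\pi_\psi$. Writing $H$ for entropy, the regularized value is
\[
J(x,\phi,\psi)=\E\sum_{t\ge0}\gamma^t\big[r_x(s_t,a_t,b_t)-\tau H(\pi_\phi(\cdot|s_t))+\tau H(\pi_\psi(\cdot|s_t))\big].
\]
The equilibrium policy pair is unique \citep[Proposition~1]{zheng2026}. The hyper-objective $F(x)$ is the UL loss $f(x,\phi,\psi)$ evaluated at this pair. With $\theta=(\phi,\psi)$, the NI function and the penalized objective are
\[
g(x,\theta)=\max_{\psi'}J(x,\phi,\psi')-\min_{\phi'}J(x,\phi',\psi),\qquad h=g+f/\lambda .
\]

\subsection{PANDA with Exact Gradients}

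Besides $\phi$ and $\psi$, PANDA stores parameters $\tilde\phi$ and $\tilde\psi$, which we call the \emph{trackers}. One inner step is
\begin{equation}\label{eq:inner}
\begin{aligned}
\tilde\psi^+&=\tilde\psi+\eta\nabla_\psi J(x,\phi,\tilde\psi), &
\phi^+&=\phi-\eta_\theta\big[\nabla_\phi J(x,\phi,\tilde\psi^+)+\lambda^{-1}\nabla_\phi f(x,\theta)\big],\\
\tilde\phi^+&=\tilde\phi-\eta\nabla_\phi J(x,\tilde\phi,\psi), &
\psi^+&=\psi+\eta_\theta\big[\nabla_\psi J(x,\tilde\phi^+,\psi)-\lambda^{-1}\nabla_\psi f(x,\theta)\big].
\end{aligned}
\end{equation}
After every $K$ inner steps, the UL variable is updated by
\begin{equation}\label{eq:outer}
x_{t+1}=x_t-\eta_x\ell_t,\qquad
\ell_t=\nabla_xf(x_t,\theta)+\lambda\big[\nabla_xJ(x_t,\phi,\tilde\psi)-\nabla_xJ(x_t,\tilde\phi,\psi)\big],
\end{equation}
and the four policies are carried over. We study the ratio $R=\eta/\eta_\theta$.

The \emph{LL iteration} is \eqref{eq:inner} with $x$ fixed and $f=0$. It consists of two independent runs of alternating gradient descent--ascent, on $(\phi,\tilde\psi)$ and on $(\tilde\phi,\psi)$. The \emph{uniform start} sets all four parameters to zero. We omit $x$ when it is fixed.

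\section{Theoretical Analysis of the Step-Size Ratio}\label{sec:theory}

\begin{assumption}\label{as:1}
Rewards lie in $[0,1]$, $\tau\in(0,1]$, and $\min_s\rho(s)\ge\delta_\rho>0$.
\end{assumption}

This assumption is in force throughout. We set
\[
\Lambda=\frac1{(1-\gamma)\tau},\qquad \Xi=\frac{2|\cS||\cA||\cB|\Lambda}{\delta_\rho},
\]
and $C$ denotes a sufficiently large absolute constant. A policy has \emph{floor} $\delta$ if all its action probabilities are at least $\delta$.

\begin{remark}
\citet{zheng2026} also assume a fixed floor and a P{\L} inequality for $h$. No floor holds for all softmax parameters, so we read both conditions as conditions on the iterates.
\end{remark}

\subsection{Properties of the Trackers}

Lemma~1 of \citet{zheng2026} states that, if $\pi_\phi$ and $\pi_\psi$ have floor $\delta$, then
\begin{equation}\label{eq:pl}
\tfrac12\|\nabla_\theta g(\theta)\|^2\ge(1-\gamma)\tau|\cS|^{-1}\delta_\rho^2\,\delta^2\,g(\theta).
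\end{equation}
The P{\L} constant of each best-response problem is likewise proportional to $\delta^2$. The trackers in fact contract at a rate proportional to $\delta$. Let $\psi^*(\phi)$ be a best-response parameter, and let $\Pi$ subtract the mean logit at each state.

\begin{lemma}\label{lem:track}
There are a number $\bar C\le\Xi^{O(1)}$ and a function $W(\phi,\tilde\psi)\ge\|\Pi(\tilde\psi-\psi^*(\phi))\|$ such that $W$ is $\bar C$-Lipschitz in $\phi$ and $W(0,0)\le\bar C$. Moreover, if $\eta\le1/\bar C$ and $\pi_{\tilde\psi}$ has floor $\delta$, then
\[
W(\phi,\tilde\psi^+)\le(1-\eta\delta/\bar C)\,W(\phi,\tilde\psi).
\]
\end{lemma}

\subsection{Non-Convergence Results}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $1\le R\le e^{\Lambda}/(2\Lambda)^C$. There is a game with three states, uniform $\rho$ and at most $(2+\log R)^C$ actions per player such that, for every $\eta\in(0,(1-\gamma)/24]$, the LL iteration with ratio $R$ and the uniform start behaves as follows.
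\begin{enumerate}
\item[(i)] For some state $s_0$ and some set $\cA_1\subset\cA$ of equilibrium probability $1/2$, the probability $\pi_{\phi_k}(\cA_1|s_0)$ is infinitely often above $0.99$ and infinitely often below $0.01$.
\item[(ii)] The iterations with $g(\theta_k)\ge\tau(1+\log R)/10$ have lower density at least $0.99$.
\item[(iii)] Both trackers always have floor $R^{-1}(2+\log R)^{-C}$.
\end{enumerate}
If $1\le R\le e^{1/\tau}/(2/\tau)^C$, the same conclusions hold for a game with one state.
\end{theorem}

At the top of the range and for large $\Lambda$, the gap in (ii) is about a tenth of $1/(1-\gamma)$, the whole range of discounted rewards. The oscillation survives bounded perturbations of the updates, and so it carries over to the bilevel algorithm.

\begin{corollary}\label{cor:panda}
Let $R$ and $\eta$ be as in Theorem~\ref{thm:lower}. There is a bilevel problem over a game of the same size, with $x\in\R^3$ and $F(x)=\sqrt{1+\|x\|^2}$, such that PANDA from the uniform start satisfies
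\[
\frac1T\sum_{t=0}^{T-1}\|\nabla F(x_t)\|^2\ge\frac{\eta_x^2}{200}
\qquad\text{for all }T\ge2,\ K\ge1,\ \lambda\ge C\Lambda,\ \eta_x\in(0,1].
\]
The functions $r_x$, $f$ and $J$ have bounded derivatives of orders one to three. Along the run, all four policies have a positive floor and $h$ satisfies a P{\L} inequality, with constants independent of $T$, $K$ and $\lambda$.
\end{corollary}

\begin{remark}
Theorem~1 of \citet{zheng2026} bounds this average by $O(1/T)+O(\lambda^{-2})$ plus sampling errors, for fixed $\eta_x$. Corollary~\ref{cor:panda} is consistent with that theorem, whose step sizes lie outside our range. It shows that no bound of this form holds inside the range. Sampling does not help: for fixed $T$, $K$ and $\lambda$, the sampled iterates converge in probability to the exact ones as the batch sizes and the rollout length grow.
\end{remark}

\subsection{Convergence Results}\label{sec:upper}

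\begin{theorem}\label{thm:floor}
Fix $x$ and any initialization, and let $f/\lambda$ be $1$-smooth in $\theta$. Suppose that along \eqref{eq:inner} both trackers have floor $\delta$, and that $\frac12\|\nabla h(\theta_k)\|^2\ge\mu_h(h(\theta_k)-\inf h)$ for some $\mu_h\in(0,1]$. If $\eta\le\Xi^{-C}$ and $R\ge\Xi^C/\delta$, then $h(\theta_k)-\inf h$ and the squared distances of the trackers from their best-response sets are at most a constant times $(1-\mu_h\eta_\theta)^k$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\eta\le\Xi^{-C}$ and $R\ge\Xi^Ce^{\Lambda}$. On every game, the LL iteration from the uniform start gives $g(\theta_k)\to0$ geometrically. Both trackers always have floor $e^{-\Lambda-2}/\max\{|\cA|,|\cB|\}$.
\end{theorem}

\begin{remark}
The games of Theorem~\ref{thm:lower} have $\Xi=\Lambda^{O(1)}$, so Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to polynomial factors. Taking $R$ maximal in Theorem~\ref{thm:lower} and using (iii) shows that $1/\delta$ in Theorem~\ref{thm:floor} cannot be replaced by $\delta^{-a}$ for any $a<1$.
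\end{remark}

\begin{remark}
When $|\cA|=1$, the tracker $\tilde\psi$ runs ordinary regularized softmax policy gradient. Theorem~\ref{thm:upper} thus gives an explicit value, from the uniform start, for the positive floor in Lemma~16 of \citet{mei2020}.
\end{remark}

\section{The Hard Instance}\label{sec:instance}

\subsection{Matching Pennies with Two Decoys}

For a large integer $D$, put
\[
L=\log D,\qquad c=10L,\qquad u=10^3L,\qquad \nu=10^5L,\qquad m=D^2,\qquad
\Gamma(D)=\frac{D^3}{2u}\,e^{D-u-\nu}.
\]
Fix a large absolute constant $D_0$. Given $R$, let $D$ be the least integer $D\ge D_0$ with $\Gamma(D)\ge DR$. Set $n_2=\lceil\Gamma(D)/R\rceil$ and $n_1=e^\nu n_2$, which is an integer. The matrix $M$ has two types of rows for the min-player and four types of columns for the max-player:
\[
\begin{array}{c|cccc|c}
 & \text{type 1} & \text{type 2} & \text{type 3} & \text{type 4} & \text{added to}\\
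 & (m\text{ copies}) & (m\text{ copies}) & (1\text{ copy}) & (1\text{ copy}) & \text{the whole row}\\\hline
\text{type 1 }(n_1\text{ copies}) & D & 0 & c+\nu & c & 1+\nu\\
\text{type 2 }(n_2\text{ copies}) & 0 & D & c & c+\nu & 1
\end{array}
\]
Column types 1 and 2 form matching pennies. Columns 3 and 4 are the \emph{decoys}. Both are strictly dominated by the even mixture of types 1 and 2.

The three-state game has a state $s_0$ and two absorbing states with constant rewards $1$ and $0$. At $s_0$, the pair $(a,b)$ earns $M_{ab}/\Lambda$. It leads to the rewarding state with probability $M_{ab}/\Lambda$, and to the other absorbing state otherwise. The one-state game has reward $\tau M$.

\subsection{Why the Oscillation Persists}

Suppose the min-player is on rows of type 1. The tracker answers with columns of type 1 and makes type 2 very unlikely. The min-player then moves to rows of type 2, and the tracker needs time to revive its type-2 columns. Entropy helps unlikely actions, so this revival would ordinarily be quick and the oscillation would decay.

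However, decoy 3 recovers first. It takes almost all of the probability, which raises the softmax normalizer and slows the revival by a large factor. During the wait the min-player commits fully to rows of type 2. When the type-2 columns return, the configuration is the mirror image of the initial one. Appendix~\ref{app:lower} proves this in four stages.

\section{Concluding Remarks}

The step-size condition for the inner loop of PANDA can be relaxed from a ratio of order $\delta^{-10}$ or more to order $\delta^{-1}$, and no further. In the worst case this is $e^{1/((1-\gamma)\tau)}$ up to polynomial factors. The obstruction lies in tracking with ordinary softmax gradients, since multiplicative updates solve our one-state games efficiently \citep{cen2021}.

Our convergence theorems concern the inner loop with exact gradients, and we have not redone the sample-complexity analysis at the smaller ratio. The constants in the construction are very large, so it says nothing about any particular small experiment. Finding the smallest game that defeats equal step sizes is left open.

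\appendix
\numberwithin{lemma}{section}

\section{Preliminaries}

\subsection{Notation}
We write $\osc v=\max_iv_i-\min_iv_i$, and $(1\pm a)$ for a number in $[1-a,1+a]$. A superscript $+$ marks the value after one step. In Appendix~\ref{app:lower}, $O(\cdot)$ and $o(\cdot)$ refer to $D\to\infty$, uniformly in all other quantities, and inequalities are asserted for $D\ge D_0$. In Appendix~\ref{app:upper}, $O^*(\cdot)$ hides a factor $\Xi^{O(1)}$ whose exponent is absolute and does not depend on $C$.

\subsection{Mathematical Preliminaries}
Let $q$ be the softmax of $\psi\in\R^n$, $\bar\psi=\langle q,\psi\rangle$ and $\Sigma(q)=\diag(q)-qq^\top$. We use four elementary facts.
\begin{enumerate}
\item[(F1)] The gradient of $\psi\mapsto\langle q,y\rangle+H(q)$ is $\Sigma(q)(y-\psi)$. Its coordinates sum to zero.
\item[(F2)] $\bar\psi\ge\frac1n\sum_i\psi_i$, because $q_i$ increases with $\psi_i$. Also $\bar\psi=\log\sum_ie^{\psi_i}-H(q)\ge\max_i\psi_i-\log n$.
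\item[(F3)] $(\min_iq_i)\,\Pi\preceq\Sigma(q)\preceq\Pi$, because $v^\top\Sigma(q)v=\min_{a\in\R}\sum_iq_i(v_i-a)^2$.
\item[(F4)] Suppose a sequence starts at or below $B+\epsilon$, moves by at most $\epsilon$ per step, and does not increase from any point of $[B,B+\epsilon]$. Then it never exceeds $B+\epsilon$. The same holds for lower bounds.
\end{enumerate}

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Reduction to Five Variables}

We first check the size of the game. The definition of $D$ gives $1+\log R\le D=O(1+\log R)$ and $n_2\ge D$. If $D>D_0$, then $\Gamma(D)\le e\,\Gamma(D-1)<eDR$. If $D=D_0$, then $n_2$ is bounded by a constant. So $n_2=O(D)$, and both action sets have size $(2+\log R)^{O(1)}$.

If $1\le R\le e^\Lambda/(2\Lambda)^C$, then $D'=\lfloor\Lambda-10^5\log\Lambda-2\rfloor$ satisfies $D'\ge D_0$ and $\Gamma(D')\ge D'R$. Hence $D\le D'$, and all entries of $M$ lie in $[1,\Lambda-1]$. The same argument with $1/\tau$ in place of $\Lambda$ covers the one-state game. Both games therefore satisfy Assumption~\ref{as:1}.

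At the absorbing states, uniform policies have zero gradient and stay uniform. Let $\mathbf p$ and $\mathbf q$ be the policies at the remaining state $s_0$. Up to an additive constant,
\begin{equation}\label{eq:J}
J=\omega\tau\big[\mathbf p^\top M\mathbf q-H(\mathbf p)+H(\mathbf q)\big],
\end{equation}
where $\omega=1/3$ for three states and $\omega=1/(1-\gamma)$ for one state. Put
\[
\alpha=\omega\tau\eta\le\frac1{24D},\qquad \beta=\frac\alpha R\Big(\frac1{n_1}+\frac1{n_2}\Big).
\]

We follow the pair $(\phi,\tilde\psi)$. Actions of the same type keep equal logits. Let $p$ be the probability of the set $\cA_1$ of type-1 rows, and let $\vartheta=\log\frac p{1-p}$. In this appendix $\psi_j$ denotes the logit that the \emph{tracker} gives to each column of type $j$. With $(m_1,m_2,m_3,m_4)=(m,m,1,1)$, define
\[
Z=\sum_jm_je^{\psi_j},\qquad q_j=e^{\psi_j}/Z,\qquad P_j=m_jq_j,\qquad G=D(P_1-P_2)+\nu(P_3-P_4),
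\]
\[
y=\big(Dp+e_1,\ D(1-p)+e_2,\ c+\nu p,\ c+\nu(1-p)\big),\qquad v_j=y_j-\psi_j,\qquad A_j=\sum_iP_i(v_j-v_i).
\]
A type-1 row costs $G+\nu$ more than a type-2 row, and its logit is larger by $\vartheta-\nu$. By (F1), the iteration is
\begin{equation}\label{eq:dyn}
\psi_j^+=\psi_j+\alpha q_jA_j,\qquad \vartheta^+=\vartheta-\beta p(1-p)\,(G^++\vartheta+e_0),
\end{equation}
started from $\psi=0$ and $\vartheta=\nu$. In the LL iteration $e_0=e_1=e_2=0$. For Corollary~\ref{cor:panda}, we let these disturbances take arbitrary values in $[-1,1]$ at each step. The system is invariant under the \emph{mirror} map, which sends $\vartheta$ to $-\vartheta$ and exchanges the types $1\leftrightarrow2$ and $3\leftrightarrow4$.

\subsection{Bounds That Hold at All Times}

Let $w_j=e^{-\psi_j}$. The \emph{clock} of a set of steps is the sum of $\alpha/Z$ over those steps. Define
\[
S=e^{(D-u)/2},\qquad N=\frac{S^2m}{2\alpha u}.
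\]
Since $n_2\ge D$, we have $\alpha/\beta=(1+o(1))\Gamma(D)$. Hence
\begin{equation}\label{eq:tune}
\beta D=(1+o(1))\,e^\nu/N,\qquad \beta\le e^{-D/2}.
\end{equation}

\begin{lemma}\label{lem:apriori}
For any sequence of values $p\in[0,1]$, the first recursion in \eqref{eq:dyn} satisfies
\[
|\psi_j^+-\psi_j|\le\tfrac1{72},\qquad \osc\psi\le 8D,\qquad \osc v\le9D,\qquad |\psi_1+\psi_2|\le6/D,
\]
\begin{equation}\label{eq:w}
w_j^+-w_j=-(1\pm0.01)\,\frac\alpha Z\,A_j .
\end{equation}
In particular $e^{\psi_1}=(1+o(1))w_2$ and $e^{\psi_2}=(1+o(1))w_1$, and each $w_j$ moves by at most $10D$ per unit of clock.
\end{lemma}

\begin{proof}
Let bars denote averages under $P$, so that $A_j=y_j-\bar y+\bar\psi-\psi_j$. We have $\osc y\le D+2$, and there are at most $D^3$ columns. Thus $q_j|y_j-\bar y|\le q_j(1-q_j)(D+2)$ and $q_j|\bar\psi-\psi_j|=q_j|\log q_j+H(\mathbf q)|\le1+3L$. It follows that $\alpha q_j|A_j|\le\alpha D/3\le1/72$. Equation \eqref{eq:w} follows from $w_j^+=w_je^{-\alpha q_jA_j}$ and $w_jq_j=1/Z$.

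By (F1), $m(\psi_1+\psi_2)+\psi_3+\psi_4=0$ at all times. So $\bar\psi\ge0$ by (F2). If $\psi_j\le-D-2$, then $A_j\ge0$, and hence $\psi_j\ge-D-3$ always. The conservation law now gives $\psi_1,\psi_2\le D+4$.

If $\psi_3+\psi_4\ge5D$, then $\bar\psi\ge2.5D-3L$. In that case $A_1,A_2>0$, and $\psi_3+\psi_4$ decreases by conservation. So $\psi_3+\psi_4\le5D+1$ always. This gives $\psi_j\le6D+4$ and $\osc\psi\le7D+7$, and the remaining claims follow.
\end{proof}

The value $\vartheta^+$ is a convex combination of $\vartheta$ and $-G^+-e_0$, so $|\vartheta|\le D+1$. Since $\beta$ is exponentially small,
\begin{equation}\label{eq:slow}
\begin{aligned}
e^{\vartheta^+}-e^{\vartheta}&=-(1+o(1))\,\beta p^2\,(G^++\vartheta+e_0),\\
e^{-\vartheta^+}-e^{-\vartheta}&=(1+o(1))\,\beta(1-p)^2\,(G^++\vartheta+e_0).
\end{aligned}
\end{equation}
By \eqref{eq:tune}, each of $e^{\vartheta}$ and $e^{-\vartheta}$ moves by at most $3e^\nu/N$ per step.

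\subsection{One Half-Cycle}

Call a state a \emph{launch state} if
\begin{equation}\label{eq:launch}
|\vartheta-\nu|\le3,\qquad w_1,w_2,w_4\le SD^{-30},\qquad w_1\le w_3\le6S,\qquad e^{\psi_4}\le S .
\end{equation}
The uniform start is a launch state.

\begin{lemma}\label{lem:half}
From any launch state that it visits, the system \eqref{eq:dyn} reaches the mirror image of a launch state after finitely many, and at least $D^5N$, steps. On the way, $\min_jq_j\ge e^{-D}$. At most $N$ of the states visited have $|\vartheta|<L$, and all of these have $P_2\le0.1$.
\end{lemma}

\begin{proof}
We begin with an estimate for $\vartheta\ge L$. In this case $1-p\le1/D$, so $y_1-y_j\ge0.99D$ for $j\ne1$. If $\psi_1-\psi_j\le D/2$, then $v_1-v_j\ge D/3$. Otherwise $P_j\le e^{-D/2}$. Therefore $A_1\ge(1-P_1)D/3-e^{-D/3}$. Let $\Delta=\psi_1-\max_{j\ne1}\psi_j$. If $\Delta\le L$, then $P_j\ge D^{-3}P_1$ for some $j\neq1$, so $1-P_1\ge D^{-3}/2$. We conclude that
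\begin{equation}\label{eq:A1}
\vartheta\ge L\ \text{ and }\ \Delta\le L\quad\Longrightarrow\quad A_1\ge D^{-2}/7 .
\end{equation}

\medskip\noindent\textbf{Stage 1: type 1 takes the lead.}
This stage runs until $\Delta\ge L$ or $\vartheta<L$. Since $w_1$ stays positive, \eqref{eq:w} and \eqref{eq:A1} bound its clock by $8SD^{-28}$. Throughout the stage we therefore have
\begin{equation}\label{eq:end1}
w_1,w_2,w_4\le SD^{-25},\qquad w_3\le7S .
\end{equation}

To convert clock into steps, we bound $Z$. If $0\le\psi_3-\psi_1\le0.03$, then $q_3\le1.04q_1$ and $A_3\le A_1-0.99D$. As $0<A_1\le9D$, this gives $q_3A_3\le q_1A_1$. So $\psi_3\le\psi_1+0.03$ throughout, by (F4). Together with \eqref{eq:end1} and Lemma~\ref{lem:apriori}, this yields $\psi_1,\psi_2,\psi_3\le\log S-24L$. If $\psi_4\ge\log S$, then $v_4$ is the smallest of the $v_j$, because $y_4\le c+1$ and $y_j\ge-1$. In that case $A_4\le0$. Hence $e^{\psi_4}\le1.02S$ and $Z\le2S$.

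The stage thus has at most $16S^2D^{-28}/\alpha=o(N)$ steps, during which $e^\vartheta$ changes by $o(e^\nu)$. So it ends because $\Delta\ge L$.

\medskip\noindent\textbf{Stage 2: type 2 is pushed down and decoy 3 recovers.}
This stage runs until $\vartheta<L$. If $\Delta\ge L-1$, then $1-P_1\le3/D$ and $|A_1|\le27$. If moreover $\psi_1-\psi_j\le L$ for some $j\ne1$, then $A_1>0$ by \eqref{eq:A1}, while $A_j=A_1-(v_1-v_j)<0$. Thus $\Delta\ge L-1$ persists through the final state of the stage.

It follows that $G^+=D-O(1)$. By \eqref{eq:tune} and \eqref{eq:slow}, $e^\vartheta$ falls by $(1+o(1))e^\nu/N$ per step. As $e^3<21$, the stage has between $N/21$ and $21N$ steps.

During the stage $Z=(1+o(1))mw_2$ and $-A_j=y_1-y_j-\log(w_2w_j)+O(1)$. Using $D=u+\log S^2$, we get
\begin{equation}\label{eq:rates}
\begin{aligned}
-A_2&=u-\log(w_2^2/S^2)+O(1),\\
-A_3&=u-c-\nu-\log(w_2w_3/S^2)+O(1),\\
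-A_4&=u-c-\log(w_2w_4/S^2)+O(1).
\end{aligned}
\end{equation}
By \eqref{eq:w}, each step increases $w_2^2$ by $(1\pm0.03)(S^2/N)(-A_2/u)$.

While $w_2<S/D^2$, we have $-A_2\ge u$. This first part of the stage takes $o(N)$ steps and has clock at most $S/D^2$. It changes $w_3$ and $w_4$ by $o(S)$.

In the second part, $-A_2=(1\pm0.005)u$ as long as $w_2\le DS$. So $w_2$ keeps increasing, and the bounds on the number of steps put its final value in $[S/5,5S]$. Let $\sigma$ be the clock of this part. The final value of $w_2$ is $(1\pm0.02)u\sigma$, so $S/6\le u\sigma\le5.2S$. We now apply \eqref{eq:rates} to the decoys during this part.
\begin{itemize}
\item Whenever $w_4\ge S/D^2$, we have $-A_4\le u$. Hence $w_4\le1.01u\sigma+o(S)\le5.5S$ throughout. This in turn gives $-A_4\ge0.98u$, so the final value of $w_4$ is at least $0.97u\sigma$.
\item Whenever $w_3\ge SD^{-30}$, we have $A_3\ge0.98\nu$. Since $0.97\nu\sigma>16S$, the value $w_3$ falls below $SD^{-30}$. It then stays below $2SD^{-30}$.
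\end{itemize}
At the end of the stage, therefore,
\begin{equation}\label{eq:end2}
S/5\le w_2\le5S,\qquad 0.95w_2\le w_4\le5.5S,\qquad w_3\le2SD^{-30},\qquad \psi_3\le\psi_1 .
\end{equation}

\medskip\noindent\textbf{Estimates for the last two stages.}
Put $z=\psi_3-\psi_1$, so that $P_3/P_1=e^z/D^2$. Suppose that
\begin{equation}\label{eq:asleep}
w_2,w_4\ge SD^{-31}.
\end{equation}
Then $P_j\le2/(w_2w_j)$ for $j=2,4$, so $P_2+P_4\le e^{-D/2}$. Consequently
\[
A_3=P_1(v_3-v_1)+O(e^{-D/3}),\qquad A_1=-P_3(v_3-v_1)+O(e^{-D/3}),\qquad G=\nu+(D-\nu)P_1+o(1).
\]
Here $v_3-v_1=y_3-y_1-z$. We always have $y_3-y_1\le c+1$, and we have $y_3-y_1\ge c-2$ when $\vartheta\le-L$. Two facts follow.
\begin{enumerate}
\item[(a)] If $z\in[c+2,c+3]$, then $P_1,P_3\ge D^{-9}$ and $A_3<0<A_1$. So the bound $z\le c+3$ persists while \eqref{eq:asleep} holds. It implies $Z\le D^{11}w_2$.
\item[(b)] If $\vartheta\le-L$ and $z\le c-L$, then $P_1\ge D^{-7}/2$ and $A_3\ge D^{-7}$. If also $z\ge c-L-1$, then $A_1<0$, so $z$ increases.
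\end{enumerate}

\medskip\noindent\textbf{Stage 3: the min-player switches and decoy 3 takes the lead.}
This stage runs until both $\vartheta\le-L$ and $z\ge c-L$ hold. Consider at most its first $N/D^2$ steps. While $w_2\ge S/6$, we have $Z\ge mS/12$, so each $w_j$ moves by at most $DS/N$ per step. Thus $w_2$ and $w_4$ change by at most $S/D$ in total, and \eqref{eq:asleep} holds. Also $e^{-\vartheta}\le1+3e^\nu/D^2$, so $\vartheta\ge-\nu+L$. Since $G^+\ge\nu-o(1)$, the value $\vartheta$ decreases at each of these steps.

While $|\vartheta|\le L$, it decreases by at least $\beta\nu/(8D)$ per step. It therefore reaches $-L$ within $D/\beta\le2D^2e^{-\nu}N$ steps, at which time $w_3\le3SD^{-30}$. By (b) and the positivity of $w_3$, the rest of the stage has clock at most $4SD^{-23}$. By (a), this is at most $24S^2D^{-12}/\alpha=48uD^{-14}N$ steps. Both counts are $o(N/D^2)$, so the stage does end within the steps considered. At its end,
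\[
S/6\le w_2\le6S,\qquad 0.94w_2\le w_4\le6S .
\]

\medskip\noindent\textbf{Stage 4: the wait.}
This stage runs until $\min\{w_2,w_4\}\le SD^{-30}$, so \eqref{eq:asleep} holds through its final state. We claim that
\[
c-L-1\le z\le c+3,\qquad -\nu-3\le\vartheta\le-L
\]
throughout. If these bounds hold at one state, then (a) and (b) preserve the bounds on $z$. Hence $P_1^+\le3D^{-7}$ and $G^+=\nu+o(1)$. Then $\vartheta$ decreases if $\vartheta\ge-\nu+2$ and increases if $\vartheta\le-\nu-2$. This proves the claim.

In this stage $\bar y=O(L)$, $y_2=D+O(1)$ and $y_4=O(L)$. By (F2), $\bar\psi=\log w_2+O(L)$. As long as $w_2,w_4\le6S$, their logarithms equal $D/2+O(L)$, and so
\[
A_2=2D+O(L),\qquad A_4=D+O(L).
\]
Thus $w_2$ and $w_4$ both decrease, and the stage is finite because $Z$ is bounded. Each decrement of $w_4$ is at most $0.52$ times that of $w_2$. Hence $w_4\ge S/15$ throughout, and it is $w_2$ that reaches the threshold.

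Since $Z\ge e^{\psi_3}\ge D^9w_2/3$, each step lowers $w_2^2$ by at most $13\alpha D^{-8}\le S^2D^{-6}/N$. The stage therefore has at least $D^5N$ steps. On the other hand, by \eqref{eq:slow}, $e^{-\vartheta}$ grows by at least $\beta/2$ per step until $\vartheta\le-\nu+2$. By \eqref{eq:tune}, this takes at most $DN$ steps. From then on, $|\vartheta+\nu|\le3$.

At the end of the stage, $SD^{-30}/2\le w_2\le SD^{-30}$. It follows that
\[
|\vartheta+\nu|\le3,\qquad w_1,w_3\le1,\qquad w_2\le w_4\le6S,\qquad e^{\psi_3}\le2e^{c+3}w_2\le S .
\]
This is the mirror image of a launch state.

In all four stages, $w_j\le8S$ and $Z\le6D^{11}S$. Hence $q_j=1/(w_jZ)\ge e^{-D}$. States with $|\vartheta|<L$ occur only in Stage~3, where $P_2\le e^{-D/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By mirror symmetry, Lemma~\ref{lem:half} applies repeatedly. So $\vartheta$ returns infinitely often to within $3$ of each of $\nu$ and $-\nu$. The equilibrium is unique, so by symmetry it has $p=1/2$. This proves (i).

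By \eqref{eq:J}, up to an additive constant,
\[
\max_{\psi'}J(\phi,\psi')=\omega\tau\Big[\log\sum_jm_je^{y_j}-H\big((p,1-p)\big)\Big].
\]
The bracket is at most $D/2+3L$ at $p=1/2$, and at least $D-2$ when $|\vartheta|\ge L$. The second term of the NI function is at most the value of the game. Hence $|\vartheta|\ge L$ implies $g\ge\omega\tau D/3\ge\tau(1+\log R)/10$. Lemma~\ref{lem:half} now gives (ii).

The tracker $\tilde\psi$ has floor $e^{-D}$. The log-odds of the two row types under $\tilde\phi$ follow the second recursion of \eqref{eq:dyn}, with $R\beta\le1$ in place of $\beta$, with $e_0=0$, and with $G$ computed from the main max-player policy. They therefore stay in $[-D,D]$, so $\tilde\phi$ has floor $e^{-D}/(2n_1)$. Finally, $\Gamma(D)\le Rn_2$ gives $e^D\le RD^{O(1)}$. This proves (iii).

We also record that the main policies have positive floors, so that \eqref{eq:pl} holds along the run with a fixed constant. For the min-player this follows from $|\vartheta|\le D+1$. The main max-player policy follows the first recursion of \eqref{eq:dyn} with step $\alpha/R$, so Lemma~\ref{lem:apriori} applies to it. \qed

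\subsection{Proof of Corollary~\ref{cor:panda}}

\noindent\textbf{The problem.}
Take the three-state game and write $x=(x^0,x^1,x^2)$. For $j=1,2$, add $\sin(x^j)/(2\Lambda)$ to the reward of the type-$j$ columns at $s_0$, leaving the transitions unchanged. Rewards remain in $[0,1]$. Let $P_1'$ and $P_2'$ be the probabilities of types 1 and 2 at $s_0$ under the main max-player policy. Fix a smooth $\chi:\R^3\to[0,1]$ that vanishes within $\ell_\infty$-distance $0.1$ of $(\frac12,\frac12,\frac12)$ and equals $1$ at distance $0.2$ or more. Set
\[
f(x,\theta)=\sqrt{1+\|x\|^2}+\chi(p,P_1',P_2')\sin x^0 .
\]
The derivatives of $r_x$, $f$ and $J$ are bounded, because those of the softmax map and of its entropy are.

For $\lambda\ge C\Lambda$, the pair $(\phi,\tilde\psi)$ follows \eqref{eq:dyn} across all outer iterations. The disturbances are $e_j=\frac{1-\gamma}2\sin x^j$ for $j=1,2$ and $e_0=3\,\partial_pf/(\lambda\tau)$, and all lie in $[-1,1]$.

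\medskip\noindent\textbf{The hyper-objective.}
At equilibrium, $\vartheta=-G$ and $q_j\propto e^{y_j}$. If $D(2p-1)>2$, then $y_1>y_2$ and $y_3>y_4$. This gives $G>0$ and $\vartheta<0$, a contradiction. By symmetry, $|2p-1|\le2/D$. Then $P_3+P_4$ is exponentially small and $G=o(1)$, so $P_1$ and $P_2$ are both $\frac12+o(1)$. Thus $\chi=0$ at the equilibrium for every $x$, and $F(x)=\sqrt{1+\|x\|^2}$.

\medskip\noindent\textbf{The floor and the P{\L} inequality.}
The floors follow as in the previous proof. For the main max-player policy, the term $f/\lambda$ adds at most $1/2$ to $|e_1|$ and $|e_2|$, which Lemma~\ref{lem:apriori} allows. Let $\delta>0$ be a common floor.

Uniform play at the absorbing states minimizes $h$ for any given $(\mathbf p,\mathbf q)$. With that play, \eqref{eq:J} shows that $g$ is a convex function of $(\mathbf p,\mathbf q)$ minus $\frac\tau3(H(\mathbf p)+H(\mathbf q))$. Negative entropy is $1$-strongly convex in the $\ell_1$ norm, and $f$ is $O(1)$-smooth in that norm. So $h$ is $\frac\tau6$-strongly convex in $(\mathbf p,\mathbf q)$, also in the Euclidean norm. By (F3), it satisfies the P{\L} inequality with constant $\tau\delta^2/6$ at every iterate.

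\medskip\noindent\textbf{The error.}
By \eqref{eq:outer},
\[
\ell_t-\nabla F(x_t)=\Big(\chi\cos x_t^0,\ \ \tfrac{\lambda}{6\Lambda}(P_1-P_1')\cos x_t^1,\ \ \tfrac{\lambda}{6\Lambda}(P_2-P_2')\cos x_t^2\Big).
\]
Suppose that $\|x_t\|\le\eta_x/8$, so all three cosines exceed $1/2$. If $\chi=1$, the first coordinate is at least $1/2$. Otherwise $p$, $P_1'$ and $P_2'$ all lie in $(0.3,0.7)$. Then $|\vartheta|<L$, and Lemma~\ref{lem:half} gives $P_j\le0.1$ for some $j\in\{1,2\}$. For $\lambda\ge30\Lambda$, the corresponding coordinate has absolute value at least $1/2$.

In both cases $\|\ell_t\|\ge3/8$, and so $\|x_{t+1}\|\ge\eta_x/4$. Of any two consecutive iterates, one therefore has $\|x\|>\eta_x/8$, and hence $\|\nabla F(x)\|^2\ge\eta_x^2/65$. For $T\ge2$, such iterates make up at least a third of the first $T$. \qed

\section{Proofs of Lemma~\ref{lem:track} and of the Results in Section~\ref{sec:upper}}\label{app:upper}

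\subsection{Useful Properties of Best Responses}

We treat the pair $(\phi,\tilde\psi)$. The other pair is handled by exchanging the players and replacing $r$ by $1-r$. Let $\KL_0$ denote divergence from the uniform distribution. Replacing each $-H$ in $J$ by $\KL_0$ shifts all values by one constant, so it changes neither the iteration nor $g$. We use this normalization.

Let $V(s)$ be the value of $(\phi,\tilde\psi)$ from state $s$, and let $U(s)\ge V(s)$ be the value of $\phi$ against its best response. Put $q_s=\pi_{\tilde\psi}(\cdot|s)$ and
\[
y_s(b)=\frac1\tau\sum_a\pi_\phi(a|s)\Big[r(s,a,b)+\gamma\sum_{s'}\cP(s'|s,a,b)V(s')\Big],\qquad \xi_s=\tilde\psi_s-y_s .
\]
Define $y^*_s\ge y_s$ in the same way, with $U$ in place of $V$. By the soft Bellman equation, we may take $\psi^*(\phi)=y^*$.

The softmax map and its entropy, together with their first two derivatives, are $O^*(1)$. The value $V$ solves a linear Bellman system whose inverse has $\ell_\infty$ norm at most $1/(1-\gamma)$. So $V$ and its first two derivatives are $O^*(1)$. Being a maximum of Lipschitz functions, $U$ is $O^*(1)$-Lipschitz in $\phi$, and so is $y^*$. The function $U$ is differentiable by the implicit function theorem, and the envelope theorem gives $\nabla U(s)=\nabla_\phi V(s)|_{\tilde\psi=y^*}$. Thus $U(s)$ and $g$ are $O^*(1)$-smooth.

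Let $d_\rho$ be the normalized discounted visitation distribution of $(\phi,\tilde\psi)$. By the policy gradient theorem, a tracker step is
\begin{equation}\label{eq:fast}
\tilde\psi_s^+=\tilde\psi_s-\alpha_s\Sigma(q_s)\xi_s,\qquad
\alpha_s=\frac{\eta\tau d_\rho(s)}{1-\gamma}\in\Big[\eta\tau\delta_\rho,\frac{\eta\tau}{1-\gamma}\Big].
\end{equation}

\begin{lemma}\label{lem:mono}
There is $\bar C=O^*(1)$ such that, for $\eta\le1/\bar C$, a tracker step with $\phi$ fixed has $\alpha_s\le1$, $V^+\ge V$ and $y^+\ge y$. If also $\alpha_s\osc\xi_s\le1$, the step does not increase
\[
E_s=\max_b\xi_s(b)-\min_b\tilde\psi_s(b).
\]
\end{lemma}

\begin{proof}
The Bellman equation reads $V(s)=\tau\KL_0(\pi_\phi(\cdot|s))+\tau[\langle q_s,y_s\rangle-\KL_0(q_s)]$. With $y_s$ frozen, \eqref{eq:fast} is a gradient ascent step on the bracket, which is $O^*(1)$-smooth. For small $\eta$ the bracket does not decrease at any state. Iterating the monotone Bellman operator of the new policy gives $V^+\ge V$, and hence $y^+\ge y$.

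For the last claim, drop the index $s$. Let $\bar\xi=\langle q,\xi\rangle$, $q_{\min}=\min_bq(b)$ and $a=\alpha(\max\xi-\bar\xi)\in[0,1]$. Since $y^+\ge y$,
\[
\xi^+(b)\le(1-\alpha q(b))\,\xi(b)+\alpha q(b)\,\bar\xi\le\max\xi-aq(b)\le\max\xi-aq_{\min}.
\]
Next, $q(b)-q_{\min}=q(b)\big(1-e^{-(\tilde\psi(b)-\min\tilde\psi)}\big)\le\tilde\psi(b)-\min\tilde\psi$. Therefore
\[
\tilde\psi^+(b)\ge\tilde\psi(b)-aq(b)\ge\min\tilde\psi-aq_{\min}.
\]
Subtracting the two bounds proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:track}}

With $C_1=|\cS|\sqrt{|\cB|}/\tau$, define
\[
X=\sum_s\|\Pi\xi_s\|,\qquad Y=\sum_s\big(U(s)-V(s)\big),\qquad W=X+C_1Y .
\]
Since $\sum_s\|y_s^*-y_s\|\le C_1Y$, we have $\|\Pi(\tilde\psi-y^*)\|\le W$. The Lipschitz bound and the bound on $W(0,0)$ follow from the previous subsection.

By Lemma~\ref{lem:mono}, $\|V^+-V\|_\infty\le Y-Y^+$, so $\sum_s\|y_s^+-y_s\|\le C_1(Y-Y^+)$. Then \eqref{eq:fast} and (F3) give
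\[
X^+\le(1-\eta\tau\delta_\rho\delta)X+C_1(Y-Y^+),\qquad\text{that is,}\qquad W^+\le W-\eta\tau\delta_\rho\delta X .
\]
The Bellman optimality residual of $V$ at $s$ is $\tau\KL(q_s\,\|\,\mathrm{softmax}(y_s))\le\tau\osc\xi_s\le2\tau X$. Hence $Y\le2|\cS|\tau X/(1-\gamma)$. So $W=O^*(X)$, and the contraction follows. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}

Let $W_k$ be the sum of the functions $W$ of the two pairs at the start of step $k$, and write $\theta_{k+1}=\theta_k-\eta_\theta d_k$. Enlarge $\bar C=O^*(1)$ as needed, and put
\[
\zeta=\eta\delta/\bar C,\qquad \varepsilon=\eta_\theta/\zeta=\bar C/(R\delta).
\]
Then $h$ is $\bar C$-smooth, and Lemma~\ref{lem:track} gives
\begin{equation}\label{eq:Wrec}
\|d_k-\nabla h(\theta_k)\|\le\bar CW_k,\qquad W_{k+1}\le(1-\zeta)W_k+\bar C\eta_\theta\|d_k\| .
\end{equation}
For large $C$ we have $\varepsilon\le1/(3\bar C^2)$ and $\eta_\theta\le1/(2\bar C)$. Convexity of the square and the descent lemma yield
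\begin{align}
W_{k+1}^2&\le(1-\zeta)W_k^2+\bar C^2\varepsilon\eta_\theta\|d_k\|^2,\label{eq:W2}\\
h(\theta_{k+1})&\le h(\theta_k)-\tfrac{\eta_\theta}2\|\nabla h(\theta_k)\|^2-\tfrac{\eta_\theta}4\|d_k\|^2+\tfrac{\eta_\theta}2\bar C^2W_k^2 .\notag
\end{align}
Let $\Phi_k=h(\theta_k)-\inf h+\bar C^2\varepsilon W_k^2$. Using $\varepsilon\zeta=\eta_\theta$ and $\bar C^4\varepsilon^2\le1/9$, we obtain
\begin{equation}\label{eq:pot}
\Phi_{k+1}\le\Phi_k-\tfrac{\eta_\theta}2\|\nabla h(\theta_k)\|^2-\tfrac{\eta_\theta}8\|d_k\|^2-\tfrac{\eta_\theta}2\bar C^2W_k^2 .
\end{equation}
The P{\L} inequality and $\mu_h\varepsilon\le1/2$ now give $\Phi_{k+1}\le(1-\mu_h\eta_\theta)\Phi_k$. Both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Here $h=g$. Take $\delta=e^{-\Lambda-2}/\max\{|\cA|,|\cB|\}$, and define $\zeta$ and $\varepsilon$ as above. By choosing $C$ large, we can make every quantity of the form $O^*(\varepsilon)$ below smaller than $1/4$. Note that \eqref{eq:Wrec}--\eqref{eq:pot} use only the floor at step $k$, and not the P{\L} inequality.

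We prove by induction on $k$ that the logits of both trackers have oscillation at most $\Lambda+2$ at every state. This implies floor $\delta$. The claim holds at $k=0$. Assume that it holds at all times before $k$.

\medskip\noindent\textbf{Step 1: the best-response logits stay in range.}
The quantities $\Phi_0$, $W_0$ and $\|d_i\|$ are $O^*(1)$. Summing \eqref{eq:pot} and \eqref{eq:W2}, and unrolling \eqref{eq:Wrec}, we get
\begin{equation}\label{eq:sums}
\eta_\theta\sum_{i<k}\|d_i\|^2=O^*(1),\qquad \eta_\theta\sum_{i<k}W_i^2=O^*(\varepsilon),\qquad W_k\le e^{-\zeta k}W_0+O^*(\varepsilon).
\end{equation}
By the policy gradient theorem, $\nabla_{\phi_{s'}}U(s)$ is a scalar multiple of $\nabla_{\phi_{s'}}g$. The scalar is the visitation of $s'$ from $s$ divided by its visitation from $\rho$, so it lies in $[0,1/\delta_\rho]$. Apply the inequality $-\langle a,a+e\rangle\le\|e\|^2/4$ to each block $s'$. With the smoothness of $U(s)$ and \eqref{eq:Wrec}, this gives
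\[
U_{i+1}(s)-U_i(s)\le O^*\big(\eta_\theta W_i^2+\eta_\theta^2\|d_i\|^2\big).
\]
At the uniform start, $U_0\le1/(1-\gamma)$. Also $U\ge0$ always, since the max-player may play uniformly. As $\eta_\theta\le\varepsilon$, \eqref{eq:sums} yields $0\le U_k\le1/(1-\gamma)+O^*(\varepsilon)$. At time $k$, therefore,
\begin{equation}\label{eq:range}
0\le y^*_s(b)\le\Lambda+O^*(\varepsilon).
\end{equation}

\medskip\noindent\textbf{Step 2: the tracker logits stay in range.}
Let $k_0=\zeta^{-1}\log(1+4W_0)$. If $k\ge k_0$, then \eqref{eq:sums} and \eqref{eq:range} give
\[
\osc\tilde\psi_s\le\osc y_s^*+2W_k\le\Lambda+\tfrac12+O^*(\varepsilon).
\]
If $k<k_0$, we use the quantity $E_s$ of Lemma~\ref{lem:mono}. Initially $V\ge0$, so $E_s=-\min_by_s(b)\le0$. By the induction hypothesis, $\osc\xi_s=O^*(1)$ before time $k$. For $\eta\le\Xi^{-C}$, tracker steps therefore do not increase $E_s$. Each step of $\phi$ increases it by at most $O^*(\eta_\theta)$. So at time $k$ we have $E_s\le O^*(k_0\eta_\theta)=O^*(\varepsilon)$. Since $y\le y^*$,
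\[
\osc\tilde\psi_s\le E_s+\max_by_s(b)\le\Lambda+O^*(\varepsilon).
\]
The same argument applies to $\tilde\phi$, and the induction is complete.

\medskip\noindent\textbf{Step 3: convergence.}
The update of $\phi_s(a)$ is a nonnegative multiple of $\bar\phi_s-\phi_s(a)+O^*(1)$, where $\bar\phi_s$ is the mean logit under the policy. The logits at each state sum to zero, so $\bar\phi_s\ge0$ by (F2). By (F4), they are bounded below uniformly in time. Because they sum to zero, they are also bounded above. The same holds for $\psi$. The main policies thus have a positive floor, and \eqref{eq:pl} supplies a P{\L} constant along the run. Inequality \eqref{eq:pot} then shows, as in Theorem~\ref{thm:floor}, that $g(\theta_k)\to0$ geometrically. \qed

\end{document}
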